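# Sharp probabilities of the duality gap of the second-order-cone reformulation for Gaussian extended trust-region subproblems with two intersecting cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duality gap of the second-order-cone (SOC) reformulation of the trust-region subproblem with two intersecting cuts can be narrowed by splitting along hyperplanes that contain the intersection of the cuts. We determine how often this leaves a gap on Gaussian random instances of large dimension $n$. The classical semidefinite relaxation has a gap with probability of order $n^{-3/2}\rho^n$, for an explicit $\rho<1$. For the SOC reformulation the order is $n^{-5/2}\rho^n$. For every fixed $k$, it is still $n^{-5/2}\rho^n$ after $k$ such splittings, even if they are chosen optimally for each instance. When the linear and the off-diagonal quadratic data have equal variances, $\rho=\sqrt{49/50}$.

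**Keywords.** Extended trust-region subproblem, second-order-cone reformulation, duality gap, random instances, large deviations.

**2020 Mathematics Subject Classification.** 90C20, 90C22, 90C26, 60B20.

## 1. Introduction

We study the problem

$$
(\mathrm{ETR}_2)\qquad v^*=\min\{q(d)=d^TQ_0d+2b_0^Td:\ \|d\|^2\le1,\ \ell_1(d)\ge0,\ \ell_2(d)\ge0\}.
$$

Here $Q_0$ is symmetric of order $n$, and $\ell_1,\ell_2$ are affine functions with a common zero in the open unit ball.

In 2003, Sturm and Zhang [12] showed that an SOC constraint makes the semidefinite programming (SDP) relaxation exact when there is one cut. Burer and Anstreicher [5] proved exactness for two parallel cuts in 2013, and gave an intersecting instance with a gap. Burer and Yang [6] extended exactness to any number of nonintersecting cuts in 2015. In 2016, Yuan et al. [15] characterized the instances of $(\mathrm{ETR}_2)$ for which the SDP relaxation with SOC reformulation (SDPR-SOCR) has a gap. In 2024, Wang [14] proved that splitting the feasible region along a hyperplane through $\{\ell_1=\ell_2=0\}$ strictly narrows this gap, and based an iterative algorithm on that fact.

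The experiments in [14] use 10000 random instances in each dimension. From $n=2$ to $n=10$, the number of classical SDP gaps falls from 5103 to 1420, and the number of SDPR-SOCR gaps falls from 109 to 1. No SDPR-SOCR gap was found for $n>10$, and one splitting sufficed for each one found with $n\ge6$. This raises three questions. How fast do the gaps disappear? How much do the SOC constraints gain? Does a bounded number of splittings remove almost all remaining gaps in high dimension?

In this paper, we answer these questions for the Gaussian counterpart of Wang's generator. Both gap probabilities decay at the same exponential rate $(49/50)^{n/2}$. The SOC constraints reduce the probability by a factor of exact order $n$. Any fixed number of Wang's splittings reduces it further by at most a constant factor.

Exactness with probability tending to one was proved by Burer and Ye [7] for a different class of random quadratic programs. Chen [8] studies exactness for random standard quadratic programs. For the Gaussian problem without cuts, large deviations of the optimal value were studied by Fyodorov and Le Doussal [11] and by Dembo and Zeitouni [10]. As in [10], we combine a deviation of the extreme eigenvalue with a deviation of the linear term. To our knowledge, not even the exponential rate of a gap probability for $(\mathrm{ETR}_2)$ was previously known.

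Throughout, $A\bullet B=\operatorname{tr}AB$ and $\mathrm{SOC}=\{(x_0,x):\|x\|\le x_0\}$. We write $v(\cdot)$ for an optimal value, $P_E$ for an orthogonal projection and $H^+$ for a pseudoinverse. Positive constants $c,C$ may change between occurrences and never depend on $n$. The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. In probability estimates, $n$ is sufficiently large.

## 2. Main theoretical results

### 2.1. Preliminaries

Write $\ell_i(d)=a_i^T(1,d)$. Let $M_0$ and $M_1$ be the matrices of $q(d)$ and $\|d\|^2-1$ as quadratic forms in $(1,d)$. For vectors $a,a'$, define

$$
\mathrm{SP}(a,a'):\quad \min\{M_0\bullet X:\ M_1\bullet X\le0,\ a^TXa'\ge0,\ Xa,Xa'\in\mathrm{SOC},\ X_{00}=1,\ X\succeq0\}.
$$

The SDPR-SOCR model is $(\mathrm{SP})=\mathrm{SP}(a_1,a_2)$. The classical relaxation $(\mathrm{SDP})$ replaces the three constraints involving $a_1,a_2$ by $(Xa_i)_0\ge0$, $i=1,2$.

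With our signs, the hyperplanes of [14] are given by $a(\beta)=(1-\beta)a_1-\beta a_2$. The best bound obtainable from $k$ of them is

$$
v_k=\sup_{0=\beta_0<\beta_1<\dots<\beta_{k+1}=1}\ \min_{0\le j\le k}v\big(\mathrm{SP}(a(\beta_j),-a(\beta_{j+1}))\big).
$$

Feasibility for $\mathrm{SP}(a,a')$ is preserved when $a,a'$ are replaced by nonnegative combinations of them. Hence the feasible set of $\mathrm{SP}(a(\beta),-a(\beta'))$ grows with the interval $[\beta,\beta']$, and

$$
v(\mathrm{SDP})\le v(\mathrm{SP})=v_0\le v_k\le v^*.
$$

**Definition 1.** Fix $\tau>0$. In the *Gaussian model*, the following data are independent:

- a symmetric matrix $Q$ with independent entries $Q_{ij}\sim N(0,(1+\delta_{ij})/n)$, $i\le j$;
- vectors $b_0\sim N(0,\tau I/n)$ and $g_1,g_2\sim N(0,I)$;
- a point $d_0$ uniform in the unit ball.

We set $b_i=g_i/\|g_i\|$, $\ell_i(d)=b_i^T(d-d_0)$ and $Q_0=Q-sI$, where $s=s_n\ge0$ is deterministic.

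Up to scaling the objective, the case $\tau=1$ is the generator of [14, Section 3.3] with Gaussian entries in place of uniform ones and with the diagonal variance doubled. The Slater condition holds almost surely.

**Theorem 2.** *In the Gaussian model, put*

$$
\rho=\frac{4+3\tau}{(4+\tau)\sqrt{1+\tau}}.
$$

*For every fixed $k\ge0$, as $n\to\infty$,*

$$
\mathbb P\big(v(\mathrm{SDP})<v^*\big)\asymp n^{-3/2}\rho^n,\qquad \mathbb P(v_k<v^*)\asymp n^{-5/2}\rho^n.
$$

*The constants depend only on $\tau$ and $k$.*

We have $\rho<1$ because $(4+\tau)^2(1+\tau)-(4+3\tau)^2=\tau^3$. The upper bounds are proved in Section 2.4 and the lower bounds in Section 3.

Let $\mu=-\lambda_{\min}(Q)$ and $H=Q+\mu I$. Almost surely the eigenvalues of $H$ satisfy $0=h_1<h_2<\dots<h_n$. Let $u$ be a unit vector in $\ker H$. Then

$$
q(d)=\hat q(d)+(\mu+s)(1-\|d\|^2),\qquad \hat q(d)=d^THd+2b_0^Td-(\mu+s). \tag{1}
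$$

If $\mu>0$, then $v(\mathrm{SDP})$ is the minimum of the convex function $\hat q$ over the feasible region of $(\mathrm{ETR}_2)$. Indeed, a feasible $X$ with first column $(1,d)$ has value at least $\hat q(d)$. Equality holds when its lower block is $dd^T+(1-\|d\|^2)uu^T$.

The *moment matrix* of a random point $d$ is $\mathbb E(1,d)(1,d)^T$. We recall the result of Yuan et al., expressing their rank-one decompositions in this language.

**Theorem 3** ([15, Proposition 2.1, Lemma 2.5, Theorem 2.7]; see [14, Section 2.1]). *Suppose that the Slater condition holds and $v(\mathrm{SP})<v^*$. Then $(\mathrm{SP})$ and its dual attain the same value, and the optimal multipliers of both SOC constraints are nonzero. An optimal $X$ has rank three, $a_1^TXa_2>0$ and $Xa_1\nparallel Xa_2$.*

*For each $i=1,2$, $X$ is the moment matrix of a probability measure with three atoms $p_i,p_i^+,p_i^-$ on the unit sphere. Here $Xa_i$ is a positive multiple of $(1,p_i)$, $\ell_i(p_i^\pm)=0$ and $\pm\ell_{3-i}(p_i^\pm)>0$.*

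**Lemma 4.** *Under these assumptions, the six atoms lie on a circle in an affine plane $\Pi$, and the two triples alternate around it. There is $e\in\Pi$ with $\|e\|<1$ and $\ell_1(e)=\ell_2(e)=0$. Moreover, for some $\lambda$ and some $\kappa_1,\kappa_2>0$, the quadratic function*

$$
Z(d)=q(d)-v(\mathrm{SP})-\lambda(1-\|d\|^2)-2\sum_i\kappa_i\ell_i(d)(1-p_i^Td)
$$

*is nonnegative on $\mathbb R^n$ and vanishes on $\Pi$.*

*Proof.* Both triples span the plane $\Pi=\{d:(1,d)\in\operatorname{range}X\}$. Take for $e$ the zero of $\ell_2$ on the segment $p_1^+p_1^-$.

Both cuts are positive at $p_1$ and $p_2$, since $a_1^TXa_2>0$. Also $p_1\ne p_2$, so the six atoms are distinct. The difference of the two measures annihilates every quadratic function. If its signs did not alternate, they would change two or four times around the circle. An affine function, or a product of two, would then have the sign of every atom, which is impossible.

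By complementary slackness, the multiplier of $a_1^TXa_2\ge0$ vanishes. The multiplier of $Xa_i\in\mathrm{SOC}$ is a nonzero vector of $\mathrm{SOC}$ orthogonal to $(1,p_i)$, so it equals $2\kappa_i(1,-p_i)$ with $\kappa_i>0$. Thus $Z$ is the form of the dual slack matrix, which is positive semidefinite and annihilates $X$. □

### 2.2. A spectral estimate

Let $\gamma_i\sim N(0,\tau/n)$ be independent of each other and of $Q$. Put

$$
R_j=\sum_{i=j}^n\gamma_i^2/h_i^2\quad(j=2,4),\qquad \pi_n=n^{-1/2}\rho^n.
$$

**Proposition 5.** *There are a constant $K$ and an event $G$, determined by the spectrum of $Q$, on which $\mu\ge2$ and $1/K\le h_2\le h_n\le K$, such that:*

1. *$\mathbb P(\mu\le0)+\mathbb P(G^c,\ R_4\le1)\lesssim e^{-cn}\rho^n$;*
2. *$\mathbb P(G,\ R_4\le1-t)\lesssim e^{-cnt}\pi_n$ for all $t\ge0$;*
3. *$\mathbb P(G,\ n(1-R_2)\in\mathcal I)\gtrsim\pi_n$ for each fixed bounded interval $\mathcal I$ of positive length.*

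*Proof.* Let $W$ be distributed as a principal submatrix of $Q$ of order $n-1$. Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$. We use three standard facts.

First, $\mathbb P(\|Q\|>2+t)\le2e^{-nt^2/4}$ by [9, Theorem II.11], and the same follows for $W$.

Second, let $\varphi$ be $L$-Lipschitz, bounded by $L$, and constant on each side of $[-L,L]$. Then $S=\operatorname{tr}\varphi(W)$ satisfies

$$
\Big|\mathbb ES-n\int\varphi\,d\mathrm{sc}\Big|\le C(L),\qquad \mathbb Ee^{t(S-\mathbb ES)}\le e^{L^2t^2}\quad(t\in\mathbb R). \tag{2}
$$

The first bound holds because the expected spectral distribution is at Kolmogorov distance $O(1/n)$ from $\mathrm{sc}$ [13]. The second is Gaussian concentration [1, Section 2.3]. Taking $\varphi(x)=\min(1,\max(-x,0))$ gives $\mathbb P(\mu\le0)\le\mathbb P(W\succeq0)\lesssim e^{-cn^2}$.

Third, we separate the smallest eigenvalue in the joint eigenvalue density [1, Section 2.5], as in [4]. For $\Psi\ge0$ this gives

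$$
\mathbb E\Psi(\mu,h_2,\dots,h_n)=J_n\int e^{-n\mu^2/4}\,\mathbb E\big[\det(W+\mu I)\,\Psi(\mu,\operatorname{spec}(W+\mu I));\ W+\mu I\succ0\big]\,d\mu, \tag{3}
$$

where

$$
J_n=\frac{n(n/2)^{n/2}\,\Gamma(3/2)}{\sqrt{2\pi}\,\Gamma(1+n/2)}\asymp\sqrt n\,e^{n/2}.
$$

*Step 1: the exponent.* If $\zeta=\omega+1/\omega$ with $|\omega|<1$, then

$$
\int\frac{d\mathrm{sc}(x)}{\zeta+x}=\omega,\qquad \Phi(\zeta):=\int\log|\zeta+x|\,d\mathrm{sc}(x)=\tfrac12\operatorname{Re}(\omega^2)-\log|\omega|.
$$

By continuity, $\Phi(\mu)=\mu^2/4-1/2$ on $[0,2]$. For $0\le\mu\le\mu_*:=(2+\tau)/\sqrt{1+\tau}$, set

$$
\theta=\tau^2\Big(\frac1{1+\tau}-\frac{\mu^2}{(2+\tau)^2}\Big).
$$

The point $\zeta=\mu+i\sqrt\theta$ corresponds to $\omega=\mu/(2+\tau)-i\sqrt\theta/\tau$, for which $|\omega|^2=1/(1+\tau)$. Therefore

$$
\tau\int\frac{d\mathrm{sc}(x)}{(x+\mu)^2+\theta}=1\qquad(\mu<\mu_*), \tag{4}
$$

and

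$$
\begin{aligned}
\Lambda(\mu)&:=\tfrac12-\tfrac{\mu^2}4+2\Phi(\mu)+\tfrac{\theta}{2\tau}-\Phi(\mu+i\sqrt\theta)\\
&=1-\tfrac12\log(1+\tau)-\tfrac{4+\tau}{4(2+\tau)}\mu^2+2\Phi(\mu).
\end{aligned}
$$

This function increases on $[0,2]$ and is strongly concave beyond $2$. Its maximizer is $\mu_0=\omega_0+1/\omega_0\in(2,\mu_*)$, where $\omega_0^2=(4+\tau)/(4+3\tau)$. Substitution gives $\Lambda(\mu_0)=\log\rho$.

The function $\Xi(\mu)=\frac12-\mu^2/4+\Phi(\mu)$ decreases beyond $2$, and $\Xi(\mu_*)=\Lambda(\mu_*)$. Fix $\mu_1\in(\mu_0,\mu_*)$ with $\Xi(\mu_1)<\log\rho$. Fix $\eta_0>0$ with $2+3\eta_0\le\mu_0\le\mu_1-\eta_0$, and $K_0>\mu_1$ with $\mathbb P(\|Q\|>K_0)\le2\rho^{2n}$. Define

$$
G=\{\|Q\|\le K_0,\ |\mu-\mu_0|\le\eta_0,\ h_2-\mu\ge-2-\eta_0\}.
$$

On $G$ we have $\mu\ge2$ and $\eta_0\le h_2\le h_n\le2K_0$. From now on we may restrict to $\|Q\|\le K_0$ and $\mu>0$.

*Step 2: tilting.* We use the method of Bahadur and Ranga Rao [3]. Given $Q$ with $\mu\le\mu_1$, the density of $R_j$ at $r$ is

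$$
e^{n\theta r/(2\tau)}\,f_j(r)\prod_{i\ge j}\frac{h_i}{\sqrt{h_i^2+\theta}}, \tag{5}
$$

where $f_j$ is the density of $\sum_{i\ge j}\gamma_i^2/(h_i^2+\theta)$. This is a sum of independent chi-square variables with weights $\asymp1/n$. After standardization, its characteristic function tends to $e^{-t^2/2}$ and is bounded in modulus by $(1+ct^2/n)^{-(n-3)/4}$. Fourier inversion and dominated convergence give, uniformly in the weights, $f_j\lesssim\sqrt n$ everywhere and $f_j\gtrsim\sqrt n$ within $O(1/n)$ of the mean.

*Step 3: upper bounds.* For a fixed $\eta\in(0,\eta_0]$, put

$$
\varphi(x)=2\log\max(|x+\mu|,\eta)-\tfrac12\log((x+\mu)^2+\theta)
$$

on $[-K_0,K_0]$, and extend it by constants. Let $S=\operatorname{tr}\varphi(W)$. The two factors $\max(h_i,\eta)/\sqrt{h_i^2+\theta}$, $i=2,3$, are bounded below. So integration of (5), with $(h_i)_{i\ge2}$ the spectrum of $W+\mu I$, gives

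$$
\det(W+\mu I)\,\mathbb P(R_4\le1-t\mid h_2,\dots,h_n)\lesssim n^{-1/2}e^{-cnt}e^{n\theta/(2\tau)+S}.
$$

By (2), the corresponding density in $\mu$ in (3), including $J_n$, is at most

$$
C(\eta)\,e^{-cnt}e^{n(\Lambda(\mu)+C\eta)}.
$$

The constant in the exponent does not depend on $\eta$. The term $C\eta$ is absent when $\mu\ge2+\eta$. Integration over $|\mu-\mu_0|\le\eta_0$ proves part 2.

For part 1, three contributions remain, and each is $O(e^{-cn}\rho^n)$.

- On the rest of $[0,\mu_1]$ we have $\Lambda\le\log\rho-c$, and we choose $\eta$ small.
- When $|\mu-\mu_0|\le\eta_0$ but $G$ fails, we have $\|W\|>2+\eta_0$. The Cauchy–Schwarz inequality and (2) give an extra factor $e^{-cn}$.
- On $[\mu_1,K_0]$, we bound the conditional probability by $1$. The density is then at most $C\sqrt n\,e^{n\Xi(\mu)}$, by (2) applied to $\log\max(|x+\mu|,\eta)$.

*Step 4: the lower bound.* Let $|\mu-\mu_0|\le n^{-1/2}$. By (2) and (4), the following hold together with probability at least $1/2$:

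$$
\|W\|\le2+\eta_0,\qquad S\ge n\int\varphi\,d\mathrm{sc}-C,\qquad \int rf_2(r)\,dr=1+O(1/n).
$$

Then $G$ holds. Integrating (5) over $r\in1-\mathcal I/n$ shows that the density in $\mu$ in (3) is at least $ce^{n\Lambda(\mu)}\gtrsim\rho^n$. Integration over $\mu$ proves part 3. □

### 2.3. Necessary conditions for an SDPR-SOCR gap

Select one cut or both. Let $Y$ be the span of the selected normals and $E=Y^\perp$. Write the common zero set of the selected cuts as $o+E$, with $o\in Y$.

The compression $A=P_EH|_E$ is almost surely positive definite. Let $\varepsilon$ be its smallest eigenvalue, with unit eigenvector $\tilde u$. Decompose the minimizer of $\hat q$ on $o+E$ as

$$
\tilde d=o+\xi\tilde u+z,\qquad z\in E\cap\tilde u^\perp.
$$

Put $\alpha=\|P_Yu\|$ and $\Delta=1-\|z\|^2$. When $\Delta\ge0$, put $\sigma=\sqrt{\Delta+\alpha^2}$.

Since $HP_Eu=-HP_Yu$, testing $A$ on $P_Eu$ gives $\varepsilon(1-\alpha^2)\le K\alpha^2$ on $G$. Also $\varepsilon\le K$. Hence, on $G\cap\{\|\tilde d\|<1\}$,

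$$
\|o\|\le\sigma,\qquad|\xi|\le\sigma,\qquad\varepsilon\le2K\sigma^2. \tag{6}
$$

When both cuts are selected, define $\nu\in\mathbb R^2$ by $H\tilde d+b_0=\nu_1b_1+\nu_2b_2$, and set

$$
\chi=\sigma+\|\nu\|+|b_1^Tb_2|+|b_1^TH^+b_2|+|b_1^TH^+\tilde d|+|b_2^TH^+\tilde d|.
$$

The next lemma is deterministic. It says that a gap requires one small multiplier, and that a large second multiplier forces $\varepsilon\xi$ to be unusually small.

**Lemma 6.** *Select both cuts. Suppose that the Slater condition holds, $A\succ0$ and $v(\mathrm{SP})<v^*$. Then $\|\tilde d\|<1$. If also $G$ holds and $\chi$ is smaller than a constant depending only on $K$, then*

$$
\min_i|\nu_i|\lesssim\sigma^2,\qquad |\varepsilon\xi|\lesssim\sigma^3\Big(\chi+\frac{\sigma^2}{\sigma^2+\|\nu\|}\Big)^2, \tag{7}
$$

*with constants depending only on $K$.*

*Proof.* Use Lemma 4. Let $V=\Pi-e$ and $\delta=\mu+s-\lambda$. By (1),

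$$
\begin{aligned}
Z(d)={}&Z(\tilde d)+\delta(\|\tilde d\|^2-\|d\|^2)+(d-\tilde d)^TH(d-\tilde d)\\
&+2\sum_i\ell_i(d)\big(\nu_i-\kappa_i(1-p_i^Td)\big).
\end{aligned} \tag{8}
$$

Thus $Z(d)=(d-e)^TN(d-e)$, where

$$
N=H-\delta I+\sum_i\kappa_i(b_ip_i^T+p_ib_i^T)\succeq0,\qquad NV=0.
$$

*Step 1: the location of $\tilde d$.* Let $m$ and $\Sigma$ be the common mean and covariance of the two measures in Theorem 3. Then $\|m\|<1$, and $\Sigma b_i=\mathbb E[\ell_i(d)(d-m)]$ is a positive multiple of $p_i-m$. So $p_i^T\Sigma b_i>0$, and $N\bullet\Sigma=0$ forces $\delta>0$. The compression of $N$ to $E$ is $A-\delta I$, so $\delta\le\varepsilon$.

Projecting $\nabla Z(e)=0$ onto $E$ gives

$$
P_E\tilde d=(I-\delta A^{-1})P_Ee. \tag{9}
$$

Hence $\|\tilde d\|\le\|e\|<1$.

*Step 2: basic estimates.* Assume now that $G$ holds and $\chi$ is small. Write $e=o+\xi'\tilde u+z'$ with $z'\in E\cap\tilde u^\perp$. By interlacing, $A\succeq I/K$ on $E\cap\tilde u^\perp$. So (6) and (9) give $\|z'\|\ge\|z\|$, $\|z'-z\|\lesssim\sigma^2$ and $|\xi'|\le\sigma$. Since $\tilde u^TH\tilde u=\varepsilon$, we also have $\tilde u=\pm u+O(\sigma)$. It follows that

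$$
\|e-\tilde d\|+|u^Te|\lesssim\sigma,\qquad 0<1-\|e\|^2\le1-\|\tilde d\|^2\le\sigma^2,
$$

$$
Z(\tilde d)\le\varepsilon(\xi'-\xi)^2+K\|z'-z\|^2\lesssim\sigma^4.
$$

The point $d\in Y$ with $\ell_i(d)=1/4$ and $\ell_{3-i}(d)=0$ has norm at most $1/2$. Nonnegativity of (8) there gives $\kappa_i\lesssim1$. Therefore $\|N\|\lesssim1$, and $\|Nw\|^2\lesssim w^TNw$ for every $w$.

Taking $w=\tilde d-e$ yields $\nabla Z(\tilde d)=O(\sigma^2)$, so

$$
\nu_i=\kappa_i(1-p_i^T\tilde d)+O(\sigma^2)=\tfrac12\kappa_i\|p_i-\tilde d\|^2+O(\sigma^2).
$$

With $t_i=\|p_i-e\|$, we obtain

$$
\kappa_it_i^2+\sigma^2\asymp|\nu_i|+\sigma^2. \tag{10}
$$

Next take $w=u$, and let $T=\max_i\kappa_i|p_i^Tu|$. The formula for $N$ gives $T\lesssim\|Nu\|+\sigma$ and $u^TNu\le4\sigma T$. Hence

$$
\kappa_i|p_i^Tu|\lesssim\sigma\qquad(i=1,2). \tag{11}
$$

For a unit vector $w\in V$, put $r(w)=\|w-(u^Tw)u\|$. From $w^TNw=0$ we get

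$$
r(w)^2\lesssim\sigma^2+\sum_j\kappa_j|b_j^Tw|\,|p_j^Tw|. \tag{12}
$$

As $\dim V=2$, we may take $w\perp u$. This shows that $\max_j\kappa_j\gtrsim1$.

*Step 3: one multiplier is small.* Suppose that $|\nu_i|\ge M\sigma^2$ for a large constant $M$. By (10), $\kappa_it_i^2\asymp|\nu_i|$, and so $t_i^2\gtrsim M\sigma^2$. We claim that

$$
\kappa_i\lesssim|\nu_i|+\sigma^2/|\nu_i|. \tag{13}
$$

Let $w=(p_i-e)/t_i$. The equation $\|e+t_iw\|=1$ gives $|e^Tw|\lesssim t_i$. For $j=1,2$, (10) then gives

$$
\kappa_j|p_j^Tw|\le\kappa_jt_j+\kappa_j|e^Tw|\lesssim\sqrt\chi+t_i.
$$

If $t_i$ is below a sufficiently small constant, (12) implies $|u^Tw|\ge1/2$. Then $t_i\lesssim|u^Tp_i|+\sigma$, and (11) gives $\kappa_it_i\lesssim\sigma$. Thus $\kappa_i=(\kappa_it_i)^2/(\kappa_it_i^2)\lesssim\sigma^2/|\nu_i|$. Otherwise $t_i\gtrsim1$ and $\kappa_i\lesssim|\nu_i|$. This proves (13).

In particular $\kappa_i\lesssim\chi+1/M$. For $M$ large and $\chi$ small, this cannot hold for both indices. Fixing such an $M$ proves the first part of (7).

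*Step 4: the other multiplier.* Put $\zeta=\chi+\sigma^2/(\sigma^2+\|\nu\|)$, and let $M'\ge M$ be a large constant. If both $|\nu_i|<M'\sigma^2$, the second part of (7) follows from (6). So assume, by symmetry, that $|\nu_1|\ge M'\sigma^2$ and $|\nu_2|\le M\sigma^2$. With constants independent of $M'$, Steps 2 and 3 give

$$
\kappa_1\lesssim\zeta\le\chi+1/M',\qquad\kappa_2\gtrsim1,\qquad t_2\lesssim\sigma,\qquad t_1^2\gtrsim M'\sigma^2.
$$

Let $w_i\in V$ be a unit direction of the chord $p_i^+p_i^-$. This chord passes through $e$, and $b_i^Tw_i=0$. By (11) and (12),

$$
r(w_2)^2\lesssim\sigma^2+\big(\sigma+r(w_2)\big)\big(\sigma+\kappa_1r(w_2)\big).
$$

Since $\kappa_1$ is small, $r(w_2)\lesssim\sigma$. Hence $e^Tw_2=O(\sigma)$, and both roots of $\|e+tw_2\|^2=1$ are $O(\sigma)$.

So $p_2,p_2^+,p_2^-$ lie within distance $C\sigma$ of $e$. For $M'$ large, $p_1$ does not. The points of the circle farther than $C\sigma$ from $e$ form one arc. This arc contains $p_1$ and no point of the second triple. By alternation, it contains neither $p_1^+$ nor $p_1^-$.

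Both roots of $\|e+tw_1\|^2=1$ are therefore $O(\sigma)$. Their sum is $-2e^Tw_1$, so $e^Tw_1$ and $p_2^Tw_1$ are $O(\sigma)$. Now (12) gives $r(w_1)^2\lesssim\sigma^2+\sigma r(w_1)$, and thus $r(w_1)\lesssim\sigma$.

Rescale the $w_i$ so that $u^Tw_i=1$. Then $w=w_2-w_1$ lies in $V\cap u^\perp$ and has norm $O(\sigma)$. Multiplying $Nw=0$ by $b_1^TH^+$ gives

$$
b_1^Tw_2=b_1^Tw=\delta\,b_1^TH^+w-\sum_i\kappa_i\big[(p_i^Tw)\,b_1^TH^+b_i+(b_i^Tw)\,b_1^TH^+p_i\big]=O(\sigma\zeta).
$$

Here we used $\kappa_1\lesssim\zeta$ for $i=1$. For $i=2$ we used $p_2=\tilde d+O(\sigma)$ and the definition of $\chi$.

As $b_2^Tw_2=0$, we have $\|P_Yw_2\|\lesssim\sigma\zeta$. Since $Nw_2=0$,

$$
(\varepsilon-\delta)\|P_Ew_2\|^2\le(P_Ew_2)^TN(P_Ew_2)=(P_Yw_2)^TN(P_Yw_2)\lesssim\sigma^2\zeta^2,
$$

where $\|P_Ew_2\|\ge1/2$. Finally, (9) gives $\varepsilon\xi=(\varepsilon-\delta)\xi'=O(\sigma^3\zeta^2)$. □

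### 2.4. Upper bounds on the gap probabilities

We use Anderson's inequality [2]: translating a centered Gaussian vector cannot increase its probability of lying in a convex set symmetric about the origin.

**Lemma 7.** *In the Gaussian model, for each selection of cuts and each fixed $p\ge0$,*

$$
\mathbb P(G^c,\ \Delta\ge0)\lesssim e^{-cn}\rho^n,\qquad \mathbb E[\sigma^p;\ G,\ \Delta\ge0]\lesssim n^{-p/2}\pi_n. \tag{14}
$$

*When both cuts are selected,*

$$
\mathbb P(G,\ \|\tilde d\|<1,\ \chi>n^{-1/3})\lesssim e^{-cn^{1/3}}\pi_n. \tag{15}
$$

*Proof.* Let $\mathcal F$ be generated by $Q$ and the cuts. We have $A(\tilde d-o)=-P_E(b_0+Ho)$. So, given $\mathcal F$, the quantities $z$, $\varepsilon\xi$ and $P_Yb_0$ are independent Gaussians, and $\varepsilon\xi$ has variance $\tau/n$.

Let $\bar z=\mathbb E[z\mid\mathcal F]$. By interlacing, the $i$th smallest eigenvalue of $A$ is at most $h_{i+2}$ for $i\le n-2$. Anderson's inequality therefore gives

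$$
\mathbb P(\Delta\ge t\mid\mathcal F)\le\mathbb P(\|z-\bar z\|^2\le1-t\mid\mathcal F)\le\mathbb P(R_4\le1-t\mid Q). \tag{16}
$$

The right side depends only on the spectrum. The variable $\alpha$ is independent of the spectrum, and $\mathbb P(\alpha^2\ge t)\lesssim e^{-cnt}$. Proposition 5 now gives the first part of (14), as well as

$$
\mathbb P(G,\ \Delta\ge0,\ \sigma^2\ge t)\lesssim e^{-cnt}\pi_n. \tag{17}
$$

Integration gives the second part.

On $G$, we have $\|\bar z\|\le K^2\|o\|$, and the conditional covariance $\Sigma_z$ of $z$ satisfies $\Sigma_z\preceq\tau K^2I/n$. If also $\|\tilde d\|<1$, then $\tilde d=z-\bar z+O(\sigma)$. Hence, on the event in (15), one of

$$
\sigma,\quad|b_1^Tb_2|,\quad|b_1^TH^+b_2|,\quad|b_i^Tb_0|,\quad|b_i^TH(z-\bar z)|,\quad|b_i^TH^+(z-\bar z)|
$$

exceeds $cn^{-1/3}$.

For $\sigma$, use (17). The next two quantities have tails $Ce^{-cnt^2}$ given $Q$. They are $\mathcal F$-measurable, so these tails multiply the bound (16). The same conclusion holds for $b_i^Tb_0$, which is independent of $z$ given $\mathcal F$.

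For the last two quantities, completing the square and using Anderson's inequality gives, for every $\mathcal F$-measurable vector $a$,

$$
\begin{aligned}
\mathbb E\big[e^{a^T(z-\bar z)};\ \|z\|\le1\mid\mathcal F\big]
&=e^{a^T\Sigma_za/2}\,\mathbb P(\|z+\Sigma_za\|\le1\mid\mathcal F)\\
&\le e^{C\|a\|^2/n}\,\mathbb P(R_4\le1\mid Q).
\end{aligned}
$$

Markov's inequality again yields a factor $Ce^{-cnt^2}$. Part 2 of Proposition 5 completes the proof. □

*Proof of the upper bounds in Theorem 2.* Suppose that $\mu>0$ and $v(\mathrm{SDP})<v^*$. By (1), a minimizer of $\hat q$ over the feasible region lies in the open ball. Almost surely some cut is active there, because $u^Tb_0\ne0$. By convexity, this minimizer is the point $\tilde d$ for the selection of active cuts.

On $G$, (6) then gives $|\varepsilon\xi|\lesssim\sigma^3$. Given $\mathcal F$ and $z$, the number $\sigma$ is fixed and $\varepsilon\xi$ has density $O(\sqrt n)$. Summing over the three selections and using (14),

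$$
\mathbb P(v(\mathrm{SDP})<v^*)\lesssim\sqrt n\cdot n^{-3/2}\pi_n+e^{-cn}\rho^n\lesssim n^{-3/2}\rho^n.
$$

For $(\mathrm{SP})$, select both cuts. By Lemmas 6 and 7, we may assume $G$, $\|\tilde d\|<1$ and $\chi\le n^{-1/3}$. Given $\mathcal F$, $z$ and $\xi$, the vector $\nu_1b_1+\nu_2b_2$ is a translate of $P_Yb_0$. Thus $(\nu,\varepsilon\xi)$ has density $O(n^{3/2})$ given $\mathcal F$ and $z$.

By (7) and $\|\nu\|\le n^{-1/3}$, a gap confines $(\nu,\varepsilon\xi)$ to a set that depends only on $\sigma$ and $n$. Its volume is at most

$$
C\sigma^5\int_0^{n^{-1/3}}\Big(n^{-2/3}+\frac{\sigma^4}{(\sigma^2+t)^2}\Big)dt\lesssim\frac{\sigma^5}n+\sigma^7.
$$

By (14),

$$
\mathbb P(v_k<v^*)\le\mathbb P(v_0<v^*)\lesssim n^{3/2}n^{-7/2}\pi_n=n^{-5/2}\rho^n. \qquad\square
$$

## 3. An example and the lower bounds

### 3.1. A limiting example

The following problem will appear as a scaling limit of random instances.

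**Example 8.** For $x\in\mathbb R$ and $y\in\mathbb R^2$, let

$$
f(x,y)=\tfrac12x^2(x^2+10x+7)+(y_1-3x-2)^2+(y_2-2x-2)^2.
$$

Then

$$
\min_{y\ge0}f(x,y)=\begin{cases}
\frac12x^2(x^2+10x+7),&x\ge-2/3,\\[2pt]
\frac12(x+1)^2(x^2+8x+8),&-1\le x\le-2/3,\\[2pt]
\frac12(x+1)^2(x+4)^2,&x\le-1.
\end{cases}
$$

Hence the minimum of $f$ over $x\in\mathbb R$, $y\ge0$ is $0$.

Put $L_r(y)=y_1-(1+r/2)y_2$ for $r>0$. The lines $L_r=0$ play the role of the splitting hyperplanes.

**Lemma 9.** *For every sufficiently small $t>0$, there is a probability measure on three points $(x,y)$ such that $\mathbb Ef<0$, $\mathbb E[-L_{t/10}L_{1000t}]>0$, and*

$$
\mathbb EL>0,\qquad\mathbb EL\cdot\mathbb E[Lx^2]>(\mathbb E[Lx])^2\qquad\text{for }L\in\{L_{t/10},-L_{1000t}\}.
$$

*Proof.* Put mass $98t^2$ at $(x,y_1,y_2)=(-1,\,-0.02+0.15t,\,-0.02)$. Divide the remaining mass equally between the points $(x,3x+2,2x+2)$ with $x=1.2t$ and $x=-0.8t$. As $t\to0$, direct expansion gives the following limits. All decimals are exact.

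| $L$ | $\mathbb EL/t$ | $\mathbb E[Lx]/t^2$ | $\mathbb E[Lx^2]/t^3$ |
|---|---|---|---|
| $L_{t/10}$ | $0.1$ | $1.02$ | $0.504+98(0.151)=15.302$ |
| $-L_{1000t}$ | $999.8$ | $198.96$ | $1039.392-98(10.15)=44.692$ |

We have $0.1\cdot15.302>1.02^2$ and $999.8\cdot44.692>198.96^2$. Moreover,

$$
\mathbb E[-L_{t/10}L_{1000t}]/t^2\to98.98,\qquad \mathbb Ef/t^2\to3.5(1.04)-98(0.0392)=-0.2016. \qquad\square
$$

### 3.2. Randomly generated instances

Put $\bar d=-H^+b_0$. Given $Q$, the variable $\|\bar d\|^2$ is distributed as $R_2$. Define

$$
D=n(1-\|\bar d\|^2),\qquad B=2n^{3/2}u^Tb_0,\qquad l_i^0=\sqrt n\,g_i^T(\bar d-d_0),\qquad l_i^1=g_i^Tu.
$$

We use the coordinates

$$
d=\bar d+n^{-1/2}xu+n^{-1}w\quad(w\perp u),\qquad y_i=\sqrt n\,\|g_i\|\,\ell_i(d).
$$

Let $U$ be the matrix with columns $2\bar d$, $g_1/\sqrt n$, $g_2/\sqrt n$, and let $\psi=n(1-\|d\|^2)$. Then

$$
\begin{aligned}
n^2\big(q(d)-\hat q(\bar d)\big)&=n(\mu+s)\psi+Bx+w^THw,\\
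U^Tw&=\big(D-x^2-\psi-\|w\|^2/n,\ \ y-l^0-l^1x\big).
\end{aligned} \tag{18}
$$

Put $\Gamma=U^TH^+U$, $\Gamma_0=4\bar d^TH^+\bar d$ and $\Gamma_1=\operatorname{tr}H^+/n$. Condition on $Q$ and $\bar d$ such that $G$ holds and $D$ lies in a fixed bounded interval. Then $\Gamma_0,\Gamma_1\asymp1$, and three facts hold.

(a) The variable $B\sim N(0,4\tau n^2)$ is independent of the cuts.

(b) With probability at least $1/2$, both $|d_0^Tu|$ and $|d_0^T\bar d|$ are at most $1/4$. Given such a $d_0$, the pairs $(l_i^0/\sqrt n,\,l_i^1)$, $i=1,2$, are independent centered Gaussians. Their covariance is the Gram matrix of $\bar d-d_0$ and $u$, whose eigenvalues are $\asymp1$.

(c) By the tail bounds for Gaussian linear and quadratic forms, the event

$$
\mathcal T=\big\{\|g_1\|,\|g_2\|\le2\sqrt n,\quad\|\Gamma-\operatorname{diag}(\Gamma_0,\Gamma_1,\Gamma_1)\|\le n^{-1/4}\big\}
$$

fails with probability $O(e^{-c\sqrt n})$.

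*Proof of the lower bound for $v_k$ in Theorem 2.* Let $\vartheta=\sqrt{2\Gamma_1/\Gamma_0}$, and consider the target values

$$
D=61/4,\qquad B=90/\Gamma_0,\qquad l^0=-\vartheta\,(11/2,\,3),\qquad l^1=\vartheta\,(3,2). \tag{19}
$$

At these values, the function

$$
F(x,y)=Bx+(x^2-D)^2/\Gamma_0+\|y-l^0-l^1x\|^2/\Gamma_1
$$

satisfies

$$
\tfrac12\Gamma_0F(x+5/2,\vartheta y)=f(x,y)+\text{constant}. \tag{20}
$$

We claim that there is $\eta>0$ with the following property for large $n$: if $G$ and $\mathcal T$ hold and $(D,B,l^0,l^1)$ is within $\eta$ of (19) in each coordinate, then $v_k<v^*$.

Suppose not. Then there are instances in $G\cap\mathcal T$ with $n\to\infty$ and $v_k=v^*$ whose distance from (19) tends to zero. Pass to a subsequence along which $\Gamma_0$ and $\Gamma_1$ converge, and let $F$ denote the limiting function.

For $w\perp u$ with $U^Tw=r$, we have $w^THw\ge r^T\Gamma^{-1}r$. Equality holds at $w=H^+U\Gamma^{-1}r$. Given a fixed $(x,y)$, take this $w$ for

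$$
r=(D-x^2-t,\ y-l^0-l^1x).
$$

For large $n$, the intermediate value theorem gives $t\in[0,1]$ with $t=\|w\|^2/n$. By (18), we obtain a point $d_n(x,y)$ on the unit sphere with coordinates $(x,y)$ and bounded $w$. It satisfies

$$
\begin{aligned}
n^2\big(q(d_n(x,y))-\hat q(\bar d)\big)&\to F(x,y),\\
n\|d_n(x,y)-d_n(x',y')\|^2&\to(x-x')^2.
\end{aligned} \tag{21}
$$

These points are feasible when $y\ge0$. So the first line of (18) is bounded above at an optimal solution of $(\mathrm{ETR}_2)$. At that solution $\psi\ge0$ and $x^2\le D+2\|w\|$. Since $w^THw\ge\|w\|^2/K$ and $\mu+s\ge2$, both $x$ and $w$ are bounded, and $\psi\to0$. Therefore

$$
\liminf n^2\big(v^*-\hat q(\bar d)\big)\ge\min_{x\in\mathbb R,\ y\ge0}F(x,y). \tag{22}
$$

Take a measure from Lemma 9, change coordinates as in (20), and map its atoms by $d_n$. The resulting moment matrix $X$ satisfies $X\succeq0$, $X_{00}=1$ and $M_1\bullet X=0$. Each of the two functions $L$ of that lemma becomes an affine function $L(d)=a^T(1,d)$, and $Xa=(\mathbb EL,\mathbb E[Ld])$. For independent samples $d,d'$, (21) gives

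$$
\begin{aligned}
n\big((\mathbb EL)^2-\|\mathbb E[Ld]\|^2\big)&=\tfrac n2\,\mathbb E\big[L(d)L(d')\|d-d'\|^2\big]\\
&\to\mathbb EL\cdot\mathbb E[Lx^2]-(\mathbb E[Lx])^2>0.
\end{aligned}
$$

The limit is unchanged by translating $x$. Thus both SOC constraints hold for large $n$, and the product constraint holds by Lemma 9. So $X$ is feasible for the relaxation of the wedge between $L_{t/10}=0$ and $L_{1000t}=0$. By $\mathbb Ef<0$ and (20)–(22), its value is less than $v^*$ for large $n$.

Apply this to $t_j=10^{-5j}t_0$, $j=0,\dots,k$, with $t_0$ small. The intervals $[t_j/10,1000t_j]$ are disjoint. The coefficient vector of $L_r$ is a positive multiple of $a(\beta)$, with $\beta$ strictly increasing in $r$. We thus have $k+1$ disjoint intervals of $\beta$, each with relaxation value below $v^*$.

Any $k$ splitting points miss one of these intervals. The piece containing that interval has no larger relaxation value. Hence $v_k$ is at most the largest of the $k+1$ values, so $v_k<v^*$. This contradiction proves the claim.

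By Proposition 5, $\mathbb P(G,\ |D-61/4|\le\eta)\gtrsim\pi_n$. Given $Q$ and $\bar d$ in this event, the targets (19) are fixed and bounded. By (a), $B$ is within $\eta$ of its target with probability $\gtrsim1/n$. By (b), the same holds for $(l^0,l^1)$ with probability $\gtrsim(n^{-1/2})^2$. Using (c),

$$
\mathbb P(v_k<v^*)\gtrsim\pi_n\big(cn^{-2}-Ce^{-c\sqrt n}\big)\gtrsim n^{-5/2}\rho^n. \qquad\square
$$

*Proof of the lower bound for $(\mathrm{SDP})$ in Theorem 2.* Condition on $Q$ and $\bar d$ with $G$ and $D\in[D_0,D_0+1]$, where $D_0$ is chosen below. By (b) and (c), for a large constant $C_1$ independent of $D_0$, the following hold together with probability at least $c$:

$$
\begin{gathered}
\mathcal T,\qquad g_1^T(\bar d-d_0)\in[-2,-1],\qquad g_2^T(\bar d-d_0)\in[1,2],\\
g_1^Tu\in[1,2],\qquad|g_2^Tu|\le1,\qquad|g_1^TH^+\bar d|\le C_1.
\end{gathered}
$$

For $|x|\le1$, set

$$
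t(x)=-\frac{g_1^T(\bar d-d_0)+n^{-1/2}x\,g_1^Tu}{g_1^TH^+g_1}\asymp\frac1n,\qquad d(x)=\bar d+n^{-1/2}xu+t(x)H^+g_1.
$$

Then $\ell_1(d(x))=0$, $\ell_2(d(x))>0$ and $\|d(x)\|^2\le\|\bar d\|^2+C/n$. Choose $D_0>C$, so that $\|d(x)\|<1$.

If $u^Tb_0=t(x)g_1^Tu$, then $\nabla\hat q(d(x))=2t(x)g_1$. So $d(x)$ minimizes $\hat q$ over the feasible region. Any other minimizer would differ from it by a multiple of $u$, which $u^Tb_0\ne0$ excludes. Since $d(x)$ lies in the open ball, (1) gives $v(\mathrm{SDP})<v^*$.

As $x$ varies, $t(x)g_1^Tu$ covers an interval of length $\asymp n^{-3/2}$ within $O(1/n)$ of zero. By (a), $u^Tb_0$ falls in it with probability $\gtrsim1/n$. Proposition 5 gives

$$
\mathbb P(v(\mathrm{SDP})<v^*)\gtrsim\pi_n/n=n^{-3/2}\rho^n. \qquad\square
$$

After $k$ splittings, the lower bound held by Algorithm 1 of [14] is at most $v_k$. Theorem 2 therefore has the following consequence.

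**Corollary 10.** *In the Gaussian model, for every fixed $k$, as $n\to\infty$,*

$$
\mathbb P\big(v(\mathrm{SP})<v^*\mid v(\mathrm{SDP})<v^*\big)\asymp\frac1n,\qquad \mathbb P\big(v_k<v^*\mid v(\mathrm{SP})<v^*\big)\asymp1.
$$

*In particular, $k$ splittings of that algorithm leave a positive gap on a nonvanishing fraction of the instances with an SDPR-SOCR gap. This holds for every rule for choosing the hyperplanes $a(\beta)$.*

## 4. Conclusion

For Gaussian instances of $(\mathrm{ETR}_2)$, we have determined the gap probabilities up to constant factors. The SOC reformulation keeps the exponential rate of the classical relaxation and improves its prefactor by a factor of order $n$. No fixed number of splitting hyperplanes through the intersection of the cuts improves the order further.

These results concern exact equality of optimal values, so an algorithm with a positive tolerance may stop while a gap remains. They do not cover splitting along other hyperplanes. We also do not claim the same value of $\rho$ for uniformly distributed entries.
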